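# Increments of the Kernel Quantile Regression Path and Minimax Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel quantile regression (KQR), solved at every order $\tau$ and then smoothed, gives an estimate of a conditional density. Takeuchi, Nomura and Kanamori proposed this estimator, bounded its excess quantile risk uniformly in $\tau$, and left its mean integrated squared error (MISE) open. We prove a finer uniform bound, which also controls the increments of the path: the errors at nearby orders cancel at an optimal rate. It follows that the smoothed path attains the minimax MISE rate on the whole response line, with no logarithmic loss. We also compute the asymptotic MISE with its constants. The results assume smooth quantile functions, but allow unbounded responses and densities that tend to zero.

## 1 Introduction

A conditional density $p(y|x)$ shows features of a regression problem, such as skewness and multiple modes, that a mean curve hides. Takeuchi et al. (2007) estimate it in two stages. They compute the KQR fit $\hat f_\tau$ (Takeuchi et al., 2006) for all $\tau\in(0,1)$ by path-following, and then apply a kernel density smoother to the values $\hat f_\tau(x)$.

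Their statistical guarantee (their Theorem 3) bounds the excess quantile risk uniformly in $\tau$. It concerns a bounded response and a norm-constrained fit, and gives no rate faster than $n^{-1/2}$. It does not control the density, and they list the asymptotic MISE as an open problem.

Later work gives fast rates for KQR at a fixed order (Steinwart and Christmann, 2011; Wang and Feng, 2024). Such rates do not settle the density problem, because a density is a derivative in $\tau$. Take one input variable and two derivatives in both $x$ and $y$. A difference quotient bounded through the optimal fixed-order rate has squared error at most of order $h^4+n^{-4/5}h^{-2}$, which is at best $n^{-8/15}$. The minimax rate is $n^{-2/3}$.

The joint behavior of different orders is better understood for other estimators. Belloni et al. (2019) and Chao et al. (2017) study series quantile processes on compact subsets of $(0,1)$. Three works are closest to ours.

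- Guerre and Sabbah (2012) smooth local polynomial quantiles to estimate their $\tau$-derivative at interior orders.
- Escanciano and Goh (2019) study the smoother used here in a linear model of fixed dimension. Increments of the quantile process already appear in their expansion.
- Gimenes and Guerre (2022) obtain integrated error expansions for bounded responses, using a modified objective that fits a local polynomial in $\tau$.

We know of no corresponding result for the regularized path in a reproducing kernel Hilbert space (RKHS).

In this paper we bound the error of $\hat f_{\tau'}-\hat f_\tau$ directly. We add the objectives at the two orders and vary only the difference of the two errors. Their common part then cancels exactly from the penalty, and to first order from the loss. This yields the minimax rate and the asymptotic MISE for the unmodified path.

Section 2 gives the setting, and section 3 the uniform bound. Section 4 treats the density estimator and the lower bounds. Section 5 concludes, and appendix A contains the proofs.

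## 2 Kernel Quantile Regression (KQR)

### 2.1 The estimator

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. Let $\mathcal H$ be a separable RKHS with a measurable kernel satisfying $K(x,x)\le1$. On $\mathcal F=\mathcal H+\mathbb R$ define the seminorm
$$|f|_{\mathcal H}=\min\{\|g\|_{\mathcal H}: f-g\text{ is constant}\},$$
with semi-inner product $\langle\cdot,\cdot\rangle$. With $\psi_\tau(u)=u(\tau-1\{u\le0\})$, the KQR path is any measurable choice of minimizers $\hat f_\tau$ over $\mathcal F$ of
$$\hat J_\tau(f)=\frac1n\sum_{i=1}^n\psi_\tau(Y_i-f(X_i))+\frac\lambda2|f|_{\mathcal H}^2 .$$
The same $\lambda$ is used at all orders. The risk is $R_\tau[f]=E\psi_\tau(Y-f(X))$.

Write $\|\cdot\|_2$ for the $L^2(P_X)$ norm. For $0<\mu\le1$ put
$$\|f\|_{[\mu]}^2=\mu^{-1}\|f\|_2^2+|f|_{\mathcal H}^2,\qquad \|f\|_{\mathcal F}=\|f\|_{[1]}.$$
Then $\mathcal F$ is a Hilbert space and $\|f\|_\infty\le3\|f\|_{\mathcal F}\le3\|f\|_{[\mu]}$.

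### 2.2 Assumptions

**Assumption 1.** There are $A\ge1$, $\gamma\in(0,1)$ and $\theta\in(0,1]$ with the following properties. For every $\delta>0$, the unit ball of $\mathcal F$ is covered by at most $\exp(A\delta^{-2\gamma})$ sup-norm balls of radius $\delta$. Also, $\|f\|_\infty\le A\|f\|_2^\theta\|f\|_{\mathcal F}^{1-\theta}$ for all $f\in\mathcal F$.

The main example is the *Sobolev case*. Here $X$ has a density bounded above and below on a cube in $\mathbb R^d$, and $\mathcal H$ is norm-equivalent to $H^s$ with $s>d/2$, as for Matérn kernels. The classical entropy and interpolation inequalities give $\gamma=d/(2s)$ and $\theta=1-\gamma$ (see Edmunds and Triebel, 1996). The Gaussian RKHS embeds in every $H^s$, so it admits every $\gamma\in(0,1)$.

Let $F(y|x)$ be the conditional distribution function and $q_\tau(x)$ its $\tau$-quantile. Put
$$p_\tau(x)=p(q_\tau(x)|x),\qquad t_\tau=\min(\tau,1-\tau),\qquad L_\tau=\log(e/t_\tau).$$

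**Assumption 2.** Each $p(\cdot|x)$ is positive and continuously differentiable on $\mathbb R$. The map $\tau\mapsto q_\tau$ is continuously differentiable into $\mathcal F$. For some $B\ge1$, with $b_\tau=BL_\tau^B$, and for all $\tau$ and $x$,
$$\|q_\tau\|_{\mathcal F}\le b_\tau,\qquad \|\partial_\tau q_\tau\|_{\mathcal F}\le b_\tau/t_\tau,\qquad p_\tau(x)+|\partial_yp(q_\tau(x)|x)|\le b_\tau t_\tau .$$

These tail conditions are in the spirit of Csörgő and Révész (1978). They hold for $Y=g_0(X)+g_1(X)\epsilon$ when $g_0,g_1\in\mathcal F$, $\inf g_1>0$, and $\epsilon$ is an independent finite normal mixture. With a Matérn kernel, this covers every simulated model of Takeuchi et al. (2007).

Finally, fix $a>0$. Throughout, $\lambda>0$ and a resolution $h>0$ satisfy
$$\lambda\le n^{-a},\qquad \lambda\le h^2\le1,\qquad nh\lambda^{1+\gamma}\ge1. \tag{1}$$

## 3 Uniform Bound for the KQR Path and Its Increments

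Let $e_\tau=\hat f_\tau-q_\tau$.

**Theorem 1.** *Under Assumptions 1 and 2 and (1), there are $c,C,n_0$, depending only on $a,A,B,\gamma,\theta$, with the following property. Put $t_*=\lambda(\log n)^c$ and $\mathcal T=[t_*,1-t_*]$. For $n\ge n_0$, on an event $\Omega$ of probability at least $1-n^{-2}$:*

*(a) For all $\tau\in(0,1)$,*
$$R_\tau[\hat f_\tau]-R_\tau[q_\tau]\le C\lambda\,\min(L_\tau,\log n)^C .$$

*(b) For all $\tau\in\mathcal T$, $\ \|e_\tau\|_{[\lambda/t_\tau]}\le CL_\tau^C$.*

*(c) For all $\tau,\tau'\in\mathcal T$, with $t=\min(t_\tau,t_{\tau'})$ and $L=\log(e/t)$,*
$$\|e_{\tau'}-e_\tau\|_{[\lambda/t]}\le CL^C\Big(h+\frac{|\tau'-\tau|}{t}\Big).$$

See A.2 for the proof.

Part (a) bounds the quantity studied by Takeuchi et al. (2007). With $h=1$ and $\lambda=n^{-1/(1+\gamma)}$ it gives
$$\sup_{0<\tau<1}\big(R_\tau[\hat f_\tau]-R_\tau[q_\tau]\big)\le Cn^{-1/(1+\gamma)}(\log n)^C .$$
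The exponent is the known one for a fixed order. Here it holds at all orders at once, for the unconstrained fit and an unbounded response.

Part (c) is the main contribution. At central orders, (b) gives $\|e_\tau\|_2^2=O(\lambda)$. For two such orders at distance $h$, (c) gives
$$\|e_{\tau'}-e_\tau\|_2^2=O(\lambda h^2),$$
a gain of the full factor $h^2$ over the triangle inequality. Theorem 4 shows that this is optimal.

## 4 KQR Path and Conditional Density

### 4.1 Rate of the MISE

Let $k$ be Lipschitz on $\mathbb R$ and supported in $[-1,1]$, with $\int k=1$. Put $k_h=h^{-1}k(\cdot/h)$ and
$$\hat p(y|x)=\int_0^1k_h(y-\hat f_\tau(x))\,d\tau,\qquad p_h(\cdot|x)=k_h*p(\cdot|x).$$
Let $\|\cdot\|$ be the norm of $L^2(P_X\otimes dy)$, so that $\mathrm{MISE}=E\|\hat p-p\|^2$.

Takeuchi et al. (2007) replace the integral by an average over $n$ uniformly sampled orders. With independent draws this adds at most $\int k^2/(nh)=o(\lambda)$ to the MISE. The MISE results below therefore hold for that version too.

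**Theorem 2.** *Suppose the conditions of Theorem 1 hold, $h\le n^{-a}$, and $n$ is large. Then*
$$E\|\hat p-p_h\|^2\le C\lambda ,$$
*where $C$ may also depend on $k$. Moreover, on $\Omega$, we have $\hat f_{\tau'}(x)>\hat f_\tau(x)$ whenever $\tau,\tau'\in\mathcal T$ and $q_{\tau'}(x)-q_\tau(x)\ge h$.*

*Suppose in addition that, for some real $r\ge1$,*
$$\int\|p(\cdot|x)\|_{H^r(\mathbb R)}^2\,dP_X(x)\le B, \tag{2}$$
*and that $\int u^jk(u)\,du=0$ for all integers $1\le j<r$. Then the choice*
$$h=n^{-1/(2r(1+\gamma)+1)},\qquad\lambda=h^{2r} \tag{3}$$
*gives $\mathrm{MISE}\le Cn^{-2r/(2r(1+\gamma)+1)}$, with $C$ also depending on $r$.*

See A.3 for the proof.

In the Sobolev case the rate is $n^{-2/(2+d/s+1/r)}$, the familiar anisotropic rate (compare Efromovich, 2007). If Assumption 2 holds for the Gaussian kernel, the exponent can be brought arbitrarily close to the univariate one, $2r/(2r+1)$, in every fixed input dimension.

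### 4.2 Asymptotic MISE

Let $W_\tau$ be the reproducing kernel of $\mathcal F$ under the inner product
$$(v,w)_\tau=E[p_\tau(X)v(X)w(X)]+\lambda\langle v,w\rangle .$$
With $X'$ an independent copy of $X$, define
$$\Gamma(\lambda)=\int_0^1E\big[p_\tau(X)^2\,W_\tau(X,X')^2\big]\,d\tau .$$

**Theorem 3.** *Fix a distribution satisfying Assumptions 1 and 2. Let $k\in C^2(\mathbb R)$. Suppose that (1) holds, $h\le n^{-a}$, and $\lambda^\theta=o(h^2)$. Then*
$$\mathrm{MISE}=\|p_h-p\|^2+\frac{\Gamma(\lambda)}{nh}\int k^2+o\big(\lambda+\|p_h-p\|^2\big).$$
*Moreover $\Gamma(\lambda)=O(\lambda^{-\gamma})$, and $\Gamma(\lambda)\asymp\lambda^{-\gamma}$ in the Sobolev case.*

See A.4 for the proof.

For example, take the Sobolev case with $s>d$, condition (2) with $r=2$, a symmetric density $k$, and the tuning (3). The usual expansion of $\|p_h-p\|^2$ gives
$$\mathrm{MISE}\sim\frac{h^4}4\Big(\int u^2k\Big)^2\|\partial_y^2p\|^2+\frac{\Gamma(\lambda)}{nh}\int k^2 .$$
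This is the classical formula for an unconditional kernel density estimate, with sample size $n/\Gamma(\lambda)$.

### 4.3 Lower bounds

**Theorem 4.** *Consider the Sobolev case with $X$ uniform on $[0,1]^d$. Let $r\ge1$ and let $B$ be sufficiently large. Let $\mathcal P$ be the set of distributions satisfying Assumption 2 and (2). Take $h,\lambda$ from (3), and let $\Phi$ be the standard normal distribution function. For some $c'>0$ and all large $n$,*
$$\inf_{\tilde p}\sup_{\mathcal P}E\|\tilde p-p\|^2\ge c'\lambda,\qquad \inf_{\tilde\Delta}\sup_{\mathcal P}E\big\|\tilde\Delta-(q_{\Phi(h/2)}-q_{1/2})\big\|_2^2\ge c'\lambda h^2,$$
*where the infima are over all estimators.*

See A.5 for the proof.

## 5 Conclusions

The errors of the KQR path at nearby orders cancel at the optimal rate. As a result, the smoothed path is a minimax rate optimal conditional density estimator. It needs no non-crossing constraint, no trimming of extreme orders and no order-dependent regularization.

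Our results require Assumption 2, which the slow bound of Takeuchi et al. (2007) does not. They use deterministic tuning and a compactly supported smoother. Polynomial tails, quantile functions outside $\mathcal F$ and data-driven tuning are not covered.

## A Proofs

### A.1 Conventions and two lemmas

Write $P$ and $P_n$ for the true and empirical means, and put $N=\lambda^{-\gamma}$. By (1),
$$N\ge n^{a\gamma},\qquad N/n\le h\lambda. \tag{4}$$

At the order $\tau$ under discussion, write $t=t_\tau$, $L=L_\tau$ and $\mu=\lambda/t$. The notation $u\preceq v$ means $u\le CL^Cv$, where $C$ does not depend on $c$. We often omit the argument $x$, and $n$ is always large.

For $\tau\in\mathcal T$ we have $L\le\log(en)$ and $\lambda\le\mu\le(\log n)^{-c}$. Assumption 1 gives
$$\|f\|_\infty\le A\mu^{\theta/2}\|f\|_{[\mu]}. \tag{5}$$
We choose $c$ so large that $\mu^{\theta/2}$ and $\mu^{1/4}$ absorb each of the finitely many factors $C(\log n)^C$ arising from $\preceq$. We refer to this as *smallness*.

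**Lemma 1.** *Put $\rho_\tau=(3\cdot2^Bb_\tau)^{-1}$. If $|y-q_\tau(x)|\le\rho_\tau$, then*
$$|F(y|x)-\tau|\le t/2,\qquad t\preceq p(y|x)\preceq t,\qquad|\partial_yp(y|x)|\preceq t.$$

*Proof.* For $|\sigma-\tau|\le t/2$ we have $t/2\le t_\sigma\le3t/2$ and $b_\sigma\le2^Bb_\tau$. Also
$$(b_\sigma t_\sigma)^{-1}\le 1/p_\sigma(x)=\partial_\sigma q_\sigma(x)\le3b_\sigma/t_\sigma.$$
The lower bound shows that $|q_{\tau\pm t/2}(x)-q_\tau(x)|\ge\rho_\tau$. Thus $y=q_\sigma(x)$ for such a $\sigma$, and the claims follow from the display and Assumption 2. □

**Lemma 2.** *Let $\mathcal G$ be a sup-norm separable class with $|G|\le M$ and $PG^2\le\varsigma^2$. Let $V\ge1$. Suppose that, for each $\epsilon\in(0,1]$, the class is covered by at most $\exp(V\epsilon^{-2\gamma})$ brackets of $L^2(P)$ size $\epsilon\varsigma$. Then, with probability at least $1-e^{-V}$,*
$$\sup_{\mathcal G}|(P_n-P)G|\le C_\gamma\big(\varsigma\sqrt{V/n}+MV/n\big).$$

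*Proof.* The bracketing integral $I=\int_0^\varsigma\sqrt{1+\log N_{[\,]}(u)}\,du$ is at most $C_\gamma\varsigma\sqrt V$. Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the expected supremum by $C\{I/\sqrt n+MI^2/(n\varsigma^2)\}$. By Talagrand's inequality (Bousquet, 2002), with probability at least $1-e^{-V}$ the supremum is at most twice its mean plus $C(\varsigma\sqrt{V/n}+MV/n)$. □

By Assumption 1, any subset of an $\mathcal F$-ball of radius $R$ contains a sup-norm $\delta$-net of log-cardinality at most $A(2R/\delta)^{2\gamma}$. We use this without further comment.

### A.2 Proof of Theorem 1

We locate minimizers by the standard convexity argument (see Hjort and Pollard, 1993). If a convex function is larger on a sphere than at its center, then its minimizers lie inside the sphere.

**Step 1: the population fit.** Fix $\tau\in\mathcal T$ and put $J(f)=R_\tau[f]+\lambda|f|_{\mathcal H}^2/2$. The function $u\mapsto E[\psi_\tau(Y-u)|x]$ has derivatives $F(u)-\tau$ and $p(u)$. By Lemma 1 there is $1\le\kappa\preceq1$ such that
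$$J(f+v)\ge J(f)+J'(f)v+\lambda\|v\|_{[\mu]}^2/\kappa \tag{6}$$
whenever $f$ and $f+v$ are uniformly within $\rho_\tau$ of $q_\tau$.

We have $J'(q_\tau)v=\lambda\langle q_\tau,v\rangle$. By (5) and smallness, (6) applies on the sphere $\|v\|_{[\mu]}=2\kappa b_\tau$, and it gives $J(q_\tau+v)>J(q_\tau)$ there. By weak compactness, $J$ has a global minimizer $f_\tau^\circ$ inside this sphere. Using (6) again,
$$\|f^\circ_\tau-q_\tau\|_{[\mu]}\le\kappa\sup_{\|v\|_{[\mu]}\le1}|\langle q_\tau,v\rangle|\preceq1. \tag{7}$$

**Step 2: one order.** For fixed $\tau\in\mathcal T$ we claim that, with probability at least $1-e^{-N}$,
$$\|\hat f_\sigma-f_\tau^\circ\|_{[\mu]}\preceq\sqrt h\qquad\text{whenever }|\sigma-\tau|\le1/n. \tag{8}$$

Let $R\preceq\sqrt h$. For $\|v\|_{[\mu]}\le R$ put $G_v=\psi_\tau(y-f^\circ_\tau-v)-\psi_\tau(y-f^\circ_\tau)$. By smallness, all $f_\tau^\circ+v$ are within $\rho_\tau$ of $q_\tau$. Hence $|G_v-G_{v_1}|\le\Lambda|v-v_1|$, where $\Lambda=t+1\{y\le q_\tau+\rho_\tau\}$ if $\tau\le1/2$, and $\Lambda=t+1\{y>q_\tau-\rho_\tau\}$ otherwise. Lemma 1 gives $E[\Lambda^2|x]\le4t$.

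A net of radius $\epsilon R\sqrt\mu$ thus gives brackets of size $4\epsilon R\sqrt\lambda$. Lemma 2 applies with $\varsigma=4R\sqrt\lambda$, $M=3R$ and $V=4AN$. By (4),
$$\sup_v|(P_n-P)G_v|\le CR\lambda\sqrt h.$$
Replacing $\tau$ by $\sigma$ in the loss changes $G_v$ by at most $3R/n\le3R\lambda h$. Since $J'(f_\tau^\circ)=0$, on the sphere $\|v\|_{[\mu]}=R$ we obtain
$$\hat J_\sigma(f^\circ_\tau+v)-\hat J_\sigma(f^\circ_\tau)\ge\lambda R^2/\kappa-C'R\lambda\sqrt h .$$
Taking $R=2C'\kappa\sqrt h$ proves (8).

**Step 3: two orders.** Fix $\tau,\tau'\in\mathcal T$ with $|\tau'-\tau|\le ht/4$. The norms attached to these two orders are equivalent up to absolute constants. Write $q=q_\tau$, $q'=q_{\tau'}$ and $\Delta=q'-q$, so that $\|\Delta\|_{\mathcal F}\preceq h$.

For $\sigma,\sigma'$ within $1/n$ of $\tau,\tau'$, define $\hat m$ and $\hat w$ by
$$\hat f_{\sigma'}=q'+\hat m+\hat w,\qquad \hat f_\sigma=q+\hat m-\hat w .$$
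We claim that, with probability at least $1-3e^{-N}$, for all such $\sigma,\sigma'$,
$$\|\hat w\|_{[\mu]}\preceq h. \tag{9}$$

By (8), $\hat m$ lies in a deterministic $[\mu]$-ball $\mathcal M$ of radius $\preceq\sqrt h$, centered at $(f_\tau^\circ-q+f^\circ_{\tau'}-q')/2$. By (7), $\|m\|_{[\mu]}\preceq1$ on $\mathcal M$.

Let $\mathcal W=\{w:\|w\|_{[\mu]}\le R\}$, where $R=Dh$ and $1\le D\preceq1$ is chosen below. Put $\omega=\sup_{\mathcal W}\|w\|_\infty$. Smallness gives $\omega\le h$. It also ensures that every argument of $F$ and $p$ below is covered by Lemma 1, at some order between $\tau$ and $\tau'$. The constants below are therefore independent of $D$.

The function $\hat w$ minimizes the convex function $\phi_{\hat m}$, where
$$\phi_m(w)=\hat J_{\sigma'}(q'+m+w)+\hat J_\sigma(q+m-w).$$
When we expand the penalties, $m$ cancels:
$$\phi_m(w)-\phi_m(0)=P_nG_{m,w}+\lambda|w|_{\mathcal H}^2+\lambda\langle\Delta,w\rangle+O(R/n). \tag{10}$$
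Here the last term comes from replacing $\sigma,\sigma'$ by $\tau,\tau'$, and
$$G_{m,w}=\int_0^w\big[1\{y\le q'+m+u\}-1\{y\le q+m-u\}-(\tau'-\tau)\big]\,du .$$

*The mean.* Put $\Xi=\int_0^m\{p(q'+u)-p(q+u)\}\,du$. Then
$$E[G_{m,w}|x]=\int_0^w\big[F(q'+m+u)-F(q'+m)+F(q+m)-F(q+m-u)\big]du+\Xi w. \tag{11}$$
By Lemma 1, the integral is at least $tw^2/\kappa'$ for some $1\le\kappa'\preceq1$, and $|\Xi|\preceq th|m|$. Thus $P|\Xi w|\preceq th\mu R=h\lambda R$. Also $\lambda|\langle\Delta,w\rangle|\preceq h\lambda R$.

*The fluctuation.* For $|u|\le\omega$, the integrand of $G_{m,w}$ is bounded in absolute value by
$$\Lambda_m=ht+1\{\min(q,q')+m-\omega\le y\le\max(q,q')+m+\omega\},$$
and $E[\Lambda_m^2|x]\preceq ht$. Hence $PG_{m,w}^2\preceq h\lambda R^2$ and $|G_{m,w}|\le2\omega\le2R$.

To construct brackets, put
$$S=R\sqrt\mu,\qquad\delta_w=\epsilon S,\qquad\delta_m=\epsilon\sqrt{hS}.$$
Take a $\delta_w$-net of $\mathcal W$ and a $\delta_m$-net of $\mathcal M$. Since $S\ge h\sqrt\lambda\ge\lambda$, the logarithm of the number of pairs is
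$$\preceq\epsilon^{-2\gamma}(\mu^{-\gamma}+S^{-\gamma})\le2N\epsilon^{-2\gamma}.$$

Let $(m_1,w_1)$ be a net pair approximating $(m,w)$, and put $\bar w=|w_1|+\delta_w\ge|w|$. Replacing $m$ by $m_1$ alters each indicator in $G_{m,w}$ only on a $u$-interval of length at most $\delta_m$. It has no effect unless $y$ is within $\bar w+\delta_m$ of $q+m_1$ or of $q'+m_1$. Replacing $w$ by $w_1$ afterwards costs at most $\delta_w\Lambda_{m_1}$. Thus $|G_{m,w}-G_{m_1,w_1}|\le\Upsilon$, where
$$\Upsilon=\delta_w\Lambda_{m_1}+\min(\delta_m,\bar w)\big[1\{|y-q-m_1|\le\bar w+\delta_m\}+1\{|y-q'-m_1|\le\bar w+\delta_m\}\big].$$
We have $\min(\delta_m,\bar w)^2(\bar w+\delta_m)\le2\delta_m^2\bar w$ and $P\bar w\le2S$. Consequently
$$P\Upsilon^2\preceq ht\delta_w^2+t\delta_m^2S=2\epsilon^2h\lambda R^2 .$$

Lemma 2 now applies with $\varsigma^2=CL^Ch\lambda R^2$ and $N\le V\preceq N$. With probability at least $1-e^{-N}$,
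$$\sup_{\mathcal M\times\mathcal W}|(P_n-P)G_{m,w}|\preceq R\sqrt{h\lambda N/n}+RN/n\le2h\lambda R .$$

Combining these bounds in (10), for all $m\in\mathcal M$ and $\|w\|_{[\mu]}=R$,
$$\phi_m(w)-\phi_m(0)\ge\lambda R^2/\kappa'-CL^Ch\lambda R.$$
This is positive for a suitable $D\preceq1$, which proves (9).

**Step 4: all orders in $\mathcal T$.** Take a grid in $\mathcal T$ with at most $n+1$ points and mesh at most $1/n$. Apply Steps 2 and 3 to all its points and admissible pairs. If $|\sigma-\tau|\le1/n$, then
$$\|q_\sigma-q_\tau\|_{[\mu]}\preceq\mu^{-1/2}/(nt)\le1/(n\lambda)\le h.$$
So (7) and (8) give (b). By Lemma 1 and smallness, the excess risk is $\preceq t\|e_\tau\|_2^2\preceq\lambda$. This is (a) on $\mathcal T$.

Similarly, (9) gives $\|e_{\sigma'}-e_\sigma\|_{[\lambda/t_\sigma]}\preceq h$ for all $\sigma,\sigma'\in\mathcal T$ with $|\sigma'-\sigma|\le ht_\sigma/8$. For general $\tau,\tau'$ and $t$ as in (c), every intermediate $\sigma$ has $t_\sigma\ge t$. Hence $L_\sigma\le L$ and $\|\cdot\|_{[\lambda/t]}\le\|\cdot\|_{[\lambda/t_\sigma]}$. Summing over $\lceil8|\tau'-\tau|/(ht)\rceil$ steps proves (c).

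**Step 5: extreme orders.** We prove (a) for $\tau<t_*$; the upper tail is symmetric. In this step $\ell$ denotes factors $C(\log n)^C$, which may depend on $c$.

The variables $U_i=F(Y_i|X_i)$ are uniform and independent of $X_i$, and $|Y_i|\le3b_{U_i}$. So $\max_i|Y_i|\le\ell$ with probability at least $1-2n^{-3}$. Comparison with the constant $\min_iY_i$ gives $\lambda|\hat f_\tau|_{\mathcal H}^2\le t_*\ell$. Optimality of the intercept gives
$$P_n\{Y<\hat f_\tau(X)\}\le\tau\le P_n\{Y\le\hat f_\tau(X)\}.$$
Thus some residual is nonnegative and some residual is nonpositive. The oscillation of $\hat f_\tau$ is at most $2|\hat f_\tau|_{\mathcal H}$, so $\|\hat f_\tau\|_{\mathcal F}\le\ell$.

Put $\rho_*=\rho_{t_*}$, and take a $\rho_*/2$-net of this $\mathcal F$-ball, of size at most $e^{\ell}$. By Chernoff's bound, outside an event of probability $e^{\ell-nt_*/4}$, every net element $f$ satisfies
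$$P_n\{Y<f-\rho_*/2\}\le t_*\ \Longrightarrow\ P\{Y<f-\rho_*/2\}\le2t_*.$$
The premise holds for the element nearest to $\hat f_\tau$. Lemma 1 gives $F(y+\rho_*)\le2\max(F(y),t_*)$ for all $y$. Hence $P\{Y<\hat f_\tau\}\le6t_*$.

Now use $\psi_\tau(u)\le\tau|u|+|u|1\{u<0\}$. With $U=F(Y|X)$, we have $|Y|\le\ell$ when $t_U\ge1/n$, and $E[|Y|;t_U<1/n]\le\ell/n$. Therefore $R_\tau[\hat f_\tau]\le\lambda\ell$. Since $L_\tau\ge(a/2)\log n$ here, (a) follows.

Let $\Omega$ be the intersection of the events in Steps 4 and 5. As $nt_*\ge N\ge n^{a\gamma}$, its complement has probability at most
$$Cn^2e^{-N}+2n^{-3}+2e^{\ell-N/4}\le n^{-2}.\qquad\square$$

### A.3 Proof of Theorem 2

Work on $\Omega$ and fix $x$. Put $I=\{z:F(z)\in\mathcal T\}$ and $e(z)=e_{F(z)}(x)$. For large $n$ we have $20h\le\rho_*$.

If $z,z'\in I$ and $|z-z'|\le h$, Lemma 1 gives $|F(z')-F(z)|\preceq ht_{F(z)}$. Theorem 1(c), (5) and smallness then give $|e(z')-e(z)|\le h/10$. Chaining this bound, and treating (b) in the same way, we obtain on $I$
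$$|e(z)|\le\rho_*/4,\qquad|e(z')-e(z)|\le(h+|z'-z|)/10. \tag{12}$$
This proves the non-crossing claim.

*Tails.* Define
$$\bar p(y)=\int_Ik_h(y-z-e(z))\,p(z)\,dz,\qquad I'=\{y:t_{F(y)}\ge2t_*\}.$$
The difference $\hat p-\bar p$ comes from a set of orders of measure $2t_*$. By Lemma 1 and (12), only points $z$ with $t_{F(z)}\le4t_*$ contribute to $\bar p$ or $p_h$ outside $I'$. Minkowski's inequality gives
$$\int(\hat p-\bar p)^2dy+\int_{\mathbb R\setminus I'}(\bar p-p_h)^2dy\le Ct_*^2/h\le C\lambda h(\log n)^{2c}=o(\lambda). \tag{13}$$

*Main part.* For $y\in I'$ let $S_y=\{z\in I:|y-z-e(z)|\le h\}$. By (12), its diameter is at most $3h$. By Lemma 1, its $3h$-neighborhood lies in $I$.

The set $S_y$ also has measure at least $h$. Indeed, $z+e(z)-y$ is negative at $y-\rho_*/2$ and positive at $y+\rho_*/2$. So some $z^*$ between these points is a limit both of points where it is negative and of points where it is nonnegative. By (12), $[z^*-h/2,z^*+h/2]\subset S_y$.

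Take $z_0\in S_y$ and $\tau=F(z_0)$. Since $k$ is Lipschitz,
$$|\bar p(y)-p_h(y-e(z_0))|\le Ch^{-2}\int_{|z-z_0|\le3h}|e(z)-e(z_0)|\,p(z)\,dz.$$
Lemma 1 gives $|p_h(y-e(z_0))-p_h(y)|\preceq t|e(z_0)|$. Hence $|\bar p(y)-p_h(y)|\preceq Q_\tau(x)$, where
$$Q_\tau=h^{-2}\int_{\sigma\in\mathcal T,\ |\sigma-\tau|\le CL^Cht}|e_\sigma-e_\tau|\,d\sigma+t|e_\tau|.$$
The range of integration does not depend on $x$. So Theorem 1 yields
$$\|Q_\tau\|_2\preceq h^{-2}\cdot ht\cdot h\sqrt{\lambda/t}+t\sqrt{\lambda/t}=2\sqrt{\lambda t}.$$

Square the pointwise bound, average over $z_0\in S_y$, and integrate over $y$ and $x$. A given $z_0$ belongs to $S_y$ for a set of $y$ of measure at most $2h$. Also $dz_0\preceq d\tau/t$ and $t_{F(z_0)}\le2t_{F(y)}$. Together with (13), this gives, for every $\varepsilon\in(0,1/2]$,
$$\iint_{t_{F(y|x)}\le\varepsilon}(\hat p-p_h)^2\,dy\,dP_X\le C\lambda\int_{t_\tau\le2\varepsilon}L_\tau^C\,d\tau+o(\lambda). \tag{14}$$

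Take $\varepsilon=1/2$, and note that $L_\tau^C$ is integrable. We always have $\|\hat p-p_h\|^2\le C/h$, so the complement of $\Omega$ contributes at most $C/(n^2h)=o(\lambda)$. This proves $E\|\hat p-p_h\|^2\le C\lambda$.

Finally, the moment conditions give $|\int e^{iuv}k(v)\,dv-1|\le C|u|^r$. By Plancherel's theorem and (2), $\|p_h-p\|^2\le Ch^{2r}$. Since $r\ge1$, the tuning (3) satisfies (1) and $h\le n^{-a}$ with $a=1/(2r(1+\gamma)+1)$. □

### A.4 Proof of Theorem 3

Fix a small $\varepsilon>0$. In Steps 1–3, orders lie in $[\varepsilon/2,1-\varepsilon/2]$, constants may depend on $\varepsilon$, and all $o(\cdot)$ terms are uniform in the orders. The norms $[\mu]$ and $[\lambda]$ are then equivalent, and $(w,w)_\tau\asymp\lambda\|w\|_{[\lambda]}^2$.

**Step 1: the regularization bias.** Uniformly for $f$ in a compact subset of $\mathcal F$,
$$\sup_{\|w\|_{[\lambda]}\le1}|\langle f,w\rangle|\to0\qquad(\lambda\to0). \tag{15}$$
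Indeed, any sequence of such $w$ is bounded in $\mathcal F$ and tends to zero in $L^2$. By Assumption 1, its only weak limit point in $\mathcal F$ is zero.

The functions $q_\tau$ and $\partial_\tau q_\tau$ range over compact sets. So (7) improves to $o(1)$. With (8) and (5) we get, on $\Omega$,
$$\|e_\tau\|_2=o(\sqrt\lambda),\qquad\|e_\tau\|_\infty=O(\lambda^{\theta/2})=o(h). \tag{16}$$
The same bounds hold for every $m\in\mathcal M$ in Step 3 of A.2.

**Step 2: linearizing an increment.** Fix $\tau,\tau'$ with $|\tau'-\tau|\le C_1h$. Put
$$\xi=\tau'-\tau-1\{U\le\tau'\}+1\{U\le\tau\},\qquad Z=Z_{\tau,\tau'}=\frac1n\sum_i\xi_iW_\tau(\cdot,X_i).$$
Then $(Z,w)_\tau=P_n(\xi w)$ and $P(\xi w)=0$. We show that
$$E\big[1_\Omega\|e_{\tau'}-e_\tau-Z\|_2^2\big]=o(\lambda h^2). \tag{17}$$

Apply Lemma 2 to $\{\xi w:\|w\|_{[\lambda]}\le1\}$, with $\varsigma^2=Ch\lambda$, $M=C$ and $V=CN$. It gives $\|Z\|_{[\lambda]}\le Ch$. Apply Step 3 of A.2 with $\sigma=\tau$, $\sigma'=\tau'$, and $h$ replaced by a constant multiple of itself. Take the constant $D$ so large that $\mathcal W$ contains both $Z/2$ and $\hat w=(e_{\tau'}-e_\tau)/2$.

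The integral in (11) equals $p_\tau w^2(1+O(h))$. By Step 1, $P|\Xi w|$ and $\lambda\langle\Delta,w\rangle$ are $o(\lambda h^2)$.

The function $G_{m,w}+\xi w$ is bounded by $2|w|=o(h)$. It vanishes unless $y$ is within $\|m\|_\infty+\omega=o(h)$ of $q$ or $q'$. Its second moment is therefore $o(\varsigma^2)$, where $\varsigma^2\asymp\lambda h^3$ is the value used in A.2. Adding $\delta_w|\xi|$ to $\Upsilon$ gives brackets for this class of the same order of size and the same number.

For any fixed $\eta\in(0,1)$, Lemma 2 thus applies with $\eta\varsigma$ and $V=CN\eta^{-2\gamma}$. It gives
$$\sup_{\mathcal M\times\mathcal W}|(P_n-P)(G_{m,w}+\xi w)|\le C\big(\eta^{1-\gamma}+o(1)\eta^{-2\gamma}\big)\lambda h^2 .$$
Let $\eta\to0$ slowly. Outside an event of probability $Ce^{-N}$, (10) becomes
$$\phi_m(w)-\phi_m(0)=(w,w)_\tau-(Z,w)_\tau+o(\lambda h^2),$$
uniformly on $\mathcal M\times\mathcal W$.

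Since $\phi_{\hat m}(\hat w)\le\phi_{\hat m}(Z/2)$, completing the square gives $\|2\hat w-Z\|_2^2=o(\lambda h^2)$. The exceptional event contributes negligibly to (17), by (16) and the deterministic bound $\|Z\|_{[\lambda]}\le C/\lambda$.

**Step 3: linearizing the density.** Let $\tau=F(y|x)\in[\varepsilon,1-\varepsilon]$. By (16) we may take $z_0=y$ in A.3. For $|z-y|\le3h$ we have $p(z)=p(y)(1+O(h))$, and the mean value theorem gives
$$k_h(y-z-e(z))-k_h(y-z-e(y))=-\{k_h'(y-z)+o(h^{-2})\}\{e(z)-e(y)\}.$$
Consequently, on $\Omega$,
$$\bar p(y)-p_h(y)=-p(y)\int k_h'(y-z)\{e(z)-e(y)\}\,dz+o(1)Q_\tau(x)+O(|e_\tau(x)|).$$
The last two terms have norm $o(\sqrt\lambda)$ on this region.

Now replace $e(z)-e(y)$ by $Z_{\tau,F(z)}(x)$. The error is at most
$$Ch^{-2}\int_{|\sigma-\tau|\le C_1h}|e_\sigma-e_\tau-Z_{\tau,\sigma}|(x)\,d\sigma.$$
By (17) and Minkowski's inequality, its mean squared norm on $\Omega$ is $o(\lambda)$. Integration by parts turns the main term into
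$$T_n(x,y)=\frac{p_\tau(x)}n\sum_iW_\tau(x,X_i)\big\{k_h(y-q_{U_i}(x))-p_h(y|x)\big\}.$$
Set $T_n=0$ when $t_{F(y|x)}<\varepsilon$.

The variable $q_{U_i}(x)$ is independent of $X_i$ and has density $p(\cdot|x)$. So $ET_n=0$, and the term in braces has variance $h^{-1}p(y|x)(1+O(h))\int k^2$. Substituting $d\tau=p(y|x)\,dy$ gives
$$E\|T_n\|^2=\frac{1+O(h)}{nh}\Big(\int k^2\Big)\int_\varepsilon^{1-\varepsilon}E[p_\tau(X)^2W_\tau(X,X')^2]\,d\tau. \tag{18}$$

We also have $E[1_{\Omega^c}\|T_n\|^2]=o(\lambda)$. Indeed, the two bounds on $Z$ in Step 2 give $E[1_{\Omega^c}\|Z\|_2^2]=o(\lambda h^2)$, and Minkowski's inequality applies as above.

**Step 4: the size of $\Gamma$, and conclusion.** Let $s_j$ be the singular values of the embedding $\mathcal F\to L^2(P_X)$. The image of the unit ball contains a $j$-dimensional ball of radius $s_j$. Covering it requires at least $2^j$ balls of radius $s_j/2$. Assumption 1 thus gives $s_j^2\le Cj^{-1/\gamma}$.

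For every $\tau\in(0,1)$ we have $t\max(\|f\|_2^2,\lambda\|f\|_{\mathcal F}^2)\preceq(f,f)_\tau$. By the min-max principle, the $j$-th eigenvalue of the integral operator with kernel $W_\tau$ is $\preceq t^{-1}\min(1,j^{-1/\gamma}/\lambda)$. Therefore
$$E[p_\tau(X)^2W_\tau(X,X')^2]\preceq\sum_j\min(1,j^{-1/\gamma}/\lambda)^2\le CN, \tag{19}$$
and $\Gamma(\lambda)=O(N)$.

In the Sobolev case, trigonometric polynomials of degree at most $\lambda^{-1/(2s)}$ form a space of dimension $\asymp N$. On this space $(f,f)_\tau\le C\|f\|_2^2$ for $\tau\in[1/4,3/4]$. That many eigenvalues are thus bounded below, and $\Gamma(\lambda)\asymp N$.

Put $\eta_\varepsilon=C\int_{t_\tau\le2\varepsilon}L_\tau^C\,d\tau$, with $C$ independent of $\varepsilon$. By (13), (14) and Step 3,
$$E\|\hat p-p_h-T_n\|^2\le(\eta_\varepsilon+o(1))\lambda .$$
By (4), (18) and (19), $E\|T_n\|^2$ differs from $\Gamma(\lambda)\int k^2/(nh)=O(\lambda)$ by at most $(\eta_\varepsilon+o(1))\lambda$. Since $ET_n=0$,
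$$E\|T_n+p_h-p\|^2=E\|T_n\|^2+\|p_h-p\|^2.$$
Apply the Cauchy–Schwarz inequality to the cross term with $\hat p-p_h-T_n$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the theorem. □

### A.5 Proof of Theorem 4

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose sample laws are indexed by $\{0,1\}^m$, and neighbors have squared Hellinger distance at most 1. Then every estimator of the index has maximal expected Hamming loss at least a universal constant times $m$.

Put $M=\lceil h^{-r/s}\rceil$ and $\delta=c_1h^r$, with $c_1$ small. Take smooth nonzero functions $\varphi$ and $\chi$, compactly supported in $(0,1)^d$ and $(0,1)$, with $\chi(1/2)=1$. Let $\alpha_{jl}\in\{0,1\}$ for $j\in\{0,\dots,M-1\}^d$ and $0\le l<\lfloor1/h\rfloor$. With $\zeta$ standard normal and independent of $X$, set $Y=T_\alpha(X,\zeta)$, where
$$T_\alpha(x,z)=z+\delta h\sum_{j,l}\alpha_{jl}\,\varphi(Mx-j)\,\chi(z/h-l).$$

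For small $c_1$, $T_\alpha(x,\cdot)$ is an increasing diffeomorphism that preserves each interval $[lh,(l+1)h]$. Thus $q_\tau=T_\alpha(\cdot,\Phi^{-1}(\tau))$, and the conditional density on the cell $(j,l)$ depends only on $\alpha_{jl}$.

If $\alpha_{jl}=0$, this density is $\Phi'(y)$. If $\alpha_{jl}=1$, put $v=y/h-l$. The inverse map is $y+\delta h\,g_x(v)$, where $g_x$ is compactly supported in $(0,1)$, each of its derivatives is bounded uniformly in $x$ and $n$, and $g_x'=-\varphi(Mx-j)\chi'+O(\delta)$. The density is then
$$\Phi'(y+\delta hg_x(v))\,(1+\delta g_x'(v))=\Phi'(y)\{1-\delta\varphi(Mx-j)\chi'(v)\}+O(\delta^2+\delta h). \tag{20}$$

*Membership in $\mathcal P$.* By the left side of (20), the $i$-th $y$-derivative of $p-\Phi'$ is $O(\delta h^{-i})$, and it is supported in $[0,1]$. Interpolation between integer orders gives (2). Since $r\ge1$, the bounds on $p$ and $\partial_yp$ in Assumption 2 hold as well.

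Disjoint supports and interpolation give $\|\sum_j\alpha_{jl}\varphi(M\cdot-j)\|_{H^s}\le CM^s$. As $\delta M^s\le Cc_1$, the bounds on $q_\tau$ and $\partial_\tau q_\tau$ follow. So all these laws belong to $\mathcal P$ when $B$ is large.

*Separation.* By (20), the two possible densities on a cell have squared $L^2$ distance $\asymp\delta^2hM^{-d}$. They are bounded below there, and
$$\delta^2hM^{-d}\le c_1^2h^{2r+1+rd/s}=c_1^2/n.$$
So neighboring sample laws have squared Hellinger distance at most $Cc_1^2\le1$.

Given $\tilde p$, estimate each $\alpha_{jl}$ by the nearer of the two candidates on its cell. Each error costs at least a constant times $\delta^2hM^{-d}$ in squared norm. There are $M^d\lfloor1/h\rfloor$ cells, so Assouad's lemma gives a maximal risk of at least a constant times $\delta^2=c_1^2\lambda$.

For the second bound, note that
$$q_{\Phi(h/2)}-q_{1/2}=h/2+\delta h\sum_j\alpha_{j0}\,\varphi(M\cdot-j).$$
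The same argument, applied to the $M^d$ bits $\alpha_{j0}$, gives a constant times $\delta^2h^2=c_1^2\lambda h^2$. □
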